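\documentclass[final]{siamltex}
\usepackage{amsmath, amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}

\title{A Three-Moment Dichotomy for Fast Axonal Transport with Renewal Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the compartmental model of Popovic, McKinley and Reed, vesicles enter an axon at Poisson times and the equilibrium is a product of Poisson laws. We let the vesicles enter at renewal times and ask how much one complete snapshot of the axon says about the source. For gap laws with finite fourth moments, the answer is exactly three numbers: the equilibria of two semi-infinite axons with the same transport rates are mutually absolutely continuous if the gaps have the same first three moments, and mutually singular otherwise. The gap laws need not have densities, and the moment assumption cannot be lowered to any order below four. We also find how fast the source is forgotten along the axon. Suppose all moments are finite and the first to differ has order $m+1$, and fix $\beta\in(1/2,1]$. On a segment of length $\Delta\in[x^\beta,x]$ at a large distance $x$ from the cell body, the squared Hellinger distance between the equilibria has exact order $\min(1,\Delta x^{-m/2})$.
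\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}

\section{Introduction}

Much of the material that an axon needs is made in the cell body and carried outward in vesicles. A vesicle alternates between runs along microtubules and pauses away from them, so vesicles that leave together gradually drift apart. At the level of concentrations this produces slowly spreading waves, which were explained by Reed, Venakides and Blum \cite{RVB} and analyzed rigorously by Brooks \cite{Brooks} and by Friedman and Craciun \cite{FC}.

Popovic, McKinley and Reed \cite{PMR} turned from concentrations to the random configuration of all the vesicles. They divided the axon into sections and showed that in equilibrium the numbers of moving and pausing vesicles in the sections are independent Poisson variables. This product law is the basis for their study of homogeneity, delivery times and repair. It is derived for a cell body that releases vesicles at Poisson times, and a cell body with a refractory period, or one that works in bursts, does not do so. Is the product law created by the transport mechanism, or inherited from the source? More generally, if we could count the vesicles in every section at one instant, what could we learn about how they were released?

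Locally the answer is classical. Large independent displacements make a point process look Poisson on bounded sets, by Dobrushin's theorem; see Stone \cite{Stone}. The sections of the axon form a series of infinite-server queues, and convergence to a Poisson stream along such a series was proved by Vere-Jones \cite{VJ} and by Prabhakar, Mountford and Bambos \cite{PMB}. In these limits only the release rate survives. In the axonal setting, Bressloff \cite{Bressloff} formulated a queueing model with periodic or renewal insertion, and computed the mean and variance of the resources at a synapse in the periodic case. These results concern bounded windows or low-order statistics. They leave open whether small departures from the Poisson law add up to something visible over a long axon.

Questions of that global kind go back to Kakutani \cite{Kakutani}. For randomly perturbed lattices, Holroyd and Soo \cite{HS} and Peres and Sly \cite{PS} studied whether the deletion of one point can be detected, and Ghosh and Krishnapur \cite{GK} allowed the perturbations to grow with distance. In our problem the unperturbed points are themselves random, and it is their law that is to be detected. Changing one gap between releases moves every older vesicle, so there is no product structure to which Kakutani's theorem applies. For a single random vector observed in large Gaussian noise, Chen and Niles-Weed \cite{CNW} showed that the first unmatched moment fixes the rate at which two laws merge. We need a result of this type for an entire random walk. To our knowledge, neither the equivalence classes of the axonal equilibria nor the distances between them on long segments have been determined before.

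\subsection{Summary of Results}

In Section \ref{sec:model} we give the model of \cite{PMR} a stationary renewal source with gap law $F$. We write $\pi_F$ for the equilibrium of the semi-infinite axon. The transport rates are fixed throughout.

In Section \ref{sec:particle} we follow one vesicle. The main point is that, up to a negligible error, its position can be simulated from a measurement of its age with additive Gaussian noise.

In Section \ref{sec:system} we treat the whole system. Theorem \ref{thm:main} states that, for gap laws with finite fourth moments,
\[
\pi_F\sim\pi_G\ \text{ if $F$ and $G$ have the same first three moments},\qquad \pi_F\perp\pi_G\ \text{ otherwise}.
\]
Here $\sim$ is mutual absolute continuity and $\perp$ is mutual singularity. Theorem \ref{thm:segment} is the quantitative counterpart. If all moments are finite and the first to differ has order $m+1$, then the squared Hellinger distance on the sections $(x,x+\Delta]$ has order $\min(1,\Delta x^{-m/2})$ for large $x$, uniformly over $x^\beta\le\Delta\le x$ with $\beta>1/2$ fixed. Finally, Proposition \ref{prop:heavy} shows that the dichotomy fails if we assume only a finite moment of some order $p<4$.

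The number three has a simple heuristic explanation. At distance $k^2$ the vesicles have spread over about $k$ sections, so the segments $(k^2,(k+1)^2]$ act as roughly independent samples. The $j$th standardized cumulant of the count in the $k$th segment is of order $k^{-(j-2)/2}$, and it is the first to feel the $j$th moment of the gaps at leading order. The squares of these numbers have an infinite sum exactly when $j\le3$. Most of the work lies in proving that no other statistic does better.

\section{The model and its source}\label{sec:model}

The sections are numbered $1,2,\dots$, and lengths are measured in sections. A vesicle has a state in $\mathcal S=\{1,2,\dots\}\times\{\mathrm{on},\mathrm{off}\}$. It starts at $(1,\mathrm{on})$ and, as in \cite{PMR}, makes the transitions
\begin{itemize}
\item[$\cdot$] $(i,\mathrm{on})\to(i+1,\mathrm{on})$ at rate $r>0$,
\item[$\cdot$] $(i,\mathrm{on})\to(i,\mathrm{off})$ at rate $k_2>0$,
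\item[$\cdot$] $(i,\mathrm{off})\to(i,\mathrm{on})$ at rate $k_1>0$.
\end{itemize}
Let $p_t$ be the law of its state at age $t$. For $t>0$ every state has positive probability. The age $\tau_i$ at which the vesicle leaves section $i$ is a sum of $i$ independent copies of $\tau_1$, which has a bounded density and a finite exponential moment. We choose the unit of time so that $\E\tau_1=(k_1+k_2)/(k_1r)=1$.

A \emph{gap law} is a probability measure $F$ on $[0,\infty)$ with mean $\mu\in(0,\infty)$. An atom at zero describes bursts. We write $M_j(F)$ for its $j$th moment. Two gap laws \emph{agree to order exactly $m$} if $M_j(F)=M_j(G)$ for $j\le m$ and $M_{m+1}(F)\ne M_{m+1}(G)$.

\begin{definition}\emph{(Equilibrium with renewal release)}
Let $X_1,X_2,\dots$ be independent with law $F$, let $T_0$ be independent of them with density $F((t,\infty))/\mu$ on $(0,\infty)$, and put $T_n=T_0+X_1+\dots+X_n$. Given these ages, let the states $\xi_n$, $n\ge0$, be independent with laws $p_{T_n}$. Let $Q_i$ and $P_i$ count the vesicles in states $(i,\mathrm{on})$ and $(i,\mathrm{off})$. The law of $(Q_i,P_i)_{i\ge1}$ is $\pi_F$, and its marginal on a set $I$ of sections is $\pi_F^I$.
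\end{definition}

This is the configuration at any fixed time when the releases form a stationary renewal process. Vesicles never move backward, so $\pi_F^{(0,N]}$ is the equilibrium of an axon with $N$ sections and removal at its end. For every $F$ we have $\E Q_i=q_0:=1/(\mu r)$ and $\E P_i=q_0k_2/k_1$, which gives $1/\mu$ vesicles per section on average. If $F$ is exponential, $\pi_F$ is the product Poisson law of \cite{PMR}.

We use the total variation distance and the Hellinger distance, normalized by
\[
H^2(P,P')=\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2,\qquad \tfrac12H^2\le\tv\le H .
\]
Distances between random variables mean distances between their laws. Neither distance increases under a Markov kernel, and $H^2$ is convex and is subadditive over independent coordinates. The positive constants $c,C$ may change from line to line. They may depend on the rates, the gap laws and fixed exponents.

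\section{Estimates from the particle perspective}\label{sec:particle}

\subsection{Passing through a segment}

Let $I_k=(k^2,(k+1)^2]$ and, for $t\in\R$, put
\[
g_k(t)=\Prob\{\tau_{k^2}\le t<\tau_{(k+1)^2}\},\qquad e_k(t)=\exp(-|t-k^2|/k).
\]
Thus $g_k(t)$ is the probability that a vesicle of age $t$ is in $I_k$.

\begin{lemma}\label{lem:profile}
For each $j\ge0$ and all large $k$, the function $g_k$ is $C^j$ and
\[
|g_k^{(j)}|\le C_jk^{-j}e_k,\qquad \int g_k=2k+1,\qquad \int g_k^{\,j+1}\ge c_jk .
\]
\end{lemma}

\begin{proof}
Let $\psi(s)=\E e^{-s\tau_1}$, $a\in\{k^2,(k+1)^2\}$ and $s=\pm1/k+\ii y$. The first holding time is an independent exponential summand of $\tau_1$, so $|\psi(s)|\le\psi(\pm1/k)(1+cy^2)^{-1/2}$. A Taylor expansion of $\log\psi$ gives $\psi(\pm1/k)^a\le Ce^{\mp a/k}$. By Laplace inversion, for $j\ge1$ the derivative of order $j-1$ of the density of $\tau_a$ is at most
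\[
\frac1{2\pi}\int|s|^{j-1}|e^{st}||\psi(s)|^a\,dy\le C_jk^{-j}e^{\pm(t-a)/k}
\]
in modulus. We choose the better sign. Since $g_k'$ is the difference of the two densities, the first bound follows for $j\ge1$. Integrating $g_k'$ from $\pm\infty$ gives it for $j=0$. Next, $\int g_k=\E(\tau_{(k+1)^2}-\tau_{k^2})=2k+1$. As $g_k\le Ce_k$, at least half of this integral comes from an interval of length $Ck$, and H\"older's inequality gives the last bound.
\end{proof}

\subsection{Position as a noisy measurement of age}

The central limit theorem is too inaccurate to be applied to infinitely many vesicles at once. We use instead that, to very high accuracy, a long travel time has a Gaussian \emph{summand}.

\begin{lemma}\label{lem:noise}
Fix $\mu>0$ and an integer $K\ge1$. There are $\sigma>0$ and Markov kernels $\kappa_n$ from $\R$ to $\mathcal S$ such that, with $Z$ standard normal,
\[
\tv\big(p_t,\ \E\,\kappa_n(t+\sigma\sqrt n\,Z,\cdot)\big)\le Cn^{-K}\qquad\text{for all }n\ge1,\ t\ge\mu n/2 .
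\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Let $a=\lfloor\mu n/4\rfloor$ and $v=\Var\,\tau_1$, and let $\phi_s$ be the $N(0,s)$ density. For i.i.d.\ summands with a bounded density and all moments, the Edgeworth expansion of the density holds to every order, uniformly with a polynomial weight \cite[Theorem 19.2]{BR}. In particular the density of $(\tau_a-a)/\sqrt{va}$ is within $O(a^{-K})$ in $L^1$ of $\mathcal L_a\phi_1$. Here $\mathcal L_a=1+\sum_{j=1}^{2K}a^{-j/2}\mathcal P_j(d/dy)$, and the $\mathcal P_j$ are fixed polynomials without constant term.

Now $\mathcal L_a\phi_1=\phi_{1/2}*\mathcal L_a\phi_{1/2}$. The function $\mathcal L_a\phi_{1/2}$ has integral one. It is $\phi_{1/2}$ times a polynomial of bounded degree whose coefficients differ from those of the constant $1$ by $O(a^{-1/2})$. It is therefore positive on $|y|\le a^c$, and it is within $O(a^{-K})$ in $L^1$ of a probability density. Take $\sigma^2=v\mu/16$, so that $\sigma^2n\le va/2$. Then
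\[
\tv(\tau_a,\ \tau_a'-\sigma\sqrt n\,Z)\le Cn^{-K}
\]
for some real random variable $\tau_a'$ independent of $Z$.

Given $\tau_a$, on the event $\{\tau_a\le t\}$, the state at age $t$ has law $p_{t-\tau_a}$ shifted by $a$ sections. Also $\Prob\{\tau_a>t\}\le Ce^{-cn}$. So we may define $\kappa_n(y,\cdot)$ to be $\E\,p_{(y-\tau_a')^+}$ shifted by $a$ sections.
\end{proof}

Lemma \ref{lem:noise} will reduce our upper bounds to statements about the noisy random walk
\begin{equation}\label{eq:Y}
Y_n=T_n+\sigma\sqrt n\,Z_n,
\end{equation}
where the $Z_n$ are independent standard normal variables, independent of the ages. Note that $\sigma$ and $\kappa_n$ depend on the gap law only through its mean.

\section{Memory of the source from the spatial system perspective}\label{sec:system}

\subsection{What the vesicle counts reveal}\label{sec:lower}

In this subsection all gap laws have finite fourth moments. Let $S_0=0,S_1,\dots$ be a random walk with step law $F$. Let $\Pi$ be the stationary renewal process on $\R$, or $\{t+S_n\}$ on $[t,\infty)$, or $\{t-S_n\}$ on $(-\infty,t]$. Points are counted with multiplicity. Uniformly over bounded intervals $J$ in the domain of $\Pi$,
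\[
\big\|\Pi(J)-|J|/\mu\big\|_2\le C(1+|J|)^{1/2},\qquad\|\Pi(J)\|_p\le C_p(1+|J|)\quad(p<\infty).
\]
These are the standard renewal estimates when $J$ starts at a renewal. They extend to any $J$ because the overshoot has a bounded second moment \cite{Lorden}.

Now let $J$ be any interval in the domain, and let $\varphi$ be a complex $C^1$ function with $|\varphi|+k|\varphi'|\le e_k$. Cut $J$ at the points of $k^2+k\mathbb Z$, integrate by parts on each piece, and sum a geometric series. This gives
\begin{equation}\label{eq:linear}
\begin{aligned}
\Big\|\sum_{T\in\Pi\cap J}\varphi(T)-\frac1\mu\int_J\varphi\Big\|_2&\le C\sqrt k\,\sup_Je_k,\\
\Big\|\sum_{T\in\Pi\cap J}e_k(T)\Big\|_p&\le C_p\,k\,\sup_Je_k .
\end{aligned}
\end{equation}

Let $N_k$ be the number of vesicles in $I_k$. Then $\E N_k=(2k+1)/\mu$, and conditioning on the ages and using \eqref{eq:linear} gives $\Var\,N_k\le Ck$. We study $N_k$ through its characteristic function, since bounded statistics require few moments of the gaps. For a constant $\lambda\in(0,1]$ to be chosen, put
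\[
\ep=\lambda/\sqrt k,\qquad h=(e^{\ii\ep}-1)g_k,\qquad f=\log(1+h).
\]
The conditional mean of $e^{\ii\ep N_k}$ given the ages is $\prod_n(1+h(T_n))$. Since $h$ vanishes on $(-\infty,0]$, we may take this product over the stationary process on $\R$. We have $|1+h|\le1$, so $\mathrm{Re}\,f\le0$. For large $k$, Lemma \ref{lem:profile} gives
\begin{equation}\label{eq:f}
|f^{(j)}|\le C_j\ep k^{-j}e_k,\qquad|f-\ii\ep g_k|\le C\ep^2e_k,
\end{equation}
with constants independent of $\lambda$. Define
\[
A_F(t)=\E\exp\sum_{n\ge0}f(t-S_n),\qquad B_F(t)=\E\exp\sum_{n\ge0}f(t+S_n),
\]
and let $e_k^-(t)=\sup_{s\le t}e_k(s)$ and $e_k^+(t)=\sup_{s\ge t}e_k(s)$.

\begin{lemma}\label{lem:B}
For large $k$ we have $|A_F-1|\le C\sqrt k\,e_k^-$ and $|B_F-1|\le C\sqrt k\,e_k^+$. For each fixed $j\ge1$, uniformly in $t$,
\[
B_F^{(j)}(t)=\Big(\frac{-\ii\ep g_k(t)}{\mu}\Big)^jB_F(t)+O\big(k^{-(j+1)/2}e_k^+(t)\big).
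\]
In particular $|B_F^{(j)}|\le Ck^{-j/2}e_k^+$.
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:linear}, \eqref{eq:f} and the inequality $|e^w-1|\le|w|$ for $\mathrm{Re}\,w\le0$.

Put $\Sigma_i=\sum_nf^{(i)}(t+S_n)$. The second bound in \eqref{eq:linear} justifies differentiation under the expectation and gives $\|\Sigma_i\|_p\le Ck^{1/2-i}e_k^+(t)$. For $i\ge2$ this is at most $Ck^{-(i+1)/2}e_k^+(t)$. The $j$th derivative of $e^{\Sigma_0}$ is $e^{\Sigma_0}\Sigma_1^j$ plus a fixed linear combination of terms $e^{\Sigma_0}\Sigma_{i_1}\cdots\Sigma_{i_q}$, with $i_1+\dots+i_q=j$ and some index at least $2$. By H\"older's inequality and $|e^{\Sigma_0}|\le1$, these terms belong to the error. Finally, the first bound in \eqref{eq:linear}, applied to $f'$ on $[t,\infty)$, together with \eqref{eq:f}, gives
\[
\|\Sigma_1+\ii\ep g_k(t)/\mu\|_2\le Ck^{-1}e_k^+(t).
\]
By the Cauchy--Schwarz inequality we may therefore replace $\Sigma_1^j$ by $(-\ii\ep g_k(t)/\mu)^j$ within the stated error.
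\end{proof}

\begin{proposition}\label{prop:test}
Let $F$ and $G$ agree to order exactly $m\ge1$ and have finite moments of order $\max(4,m+2)$. There are $\lambda\in(0,1]$ and $\omega\in\mathbb C$ with $|\omega|=1$ such that the statistics
\[
U_k=\mathrm{Re}\Big[\omega\exp\Big(\frac{\ii\lambda}{\sqrt k}\Big(N_k-\frac{2k+1}\mu\Big)\Big)\Big]
\]
satisfy, for all large $k$ and all $l\ge k$,
\begin{align}
\E_GU_k-\E_FU_k&\ge c\,k^{-(m-1)/2},\label{eq:mean}\\
|\Cov(U_k,U_l)|&\le C\big(e^{-(l-k)/4}+1/l\big)\quad\text{under both laws.}\label{eq:cov}
\end{align}
\end{proposition}

\begin{proof}
Write $A=A_F$, $B=B_G$ and $DB(t)=\int B(t+y)(G-F)(dy)$. We first show that
\begin{equation}\label{eq:identity}
\mu\big(\E_Ge^{\ii\ep N_k}-\E_Fe^{\ii\ep N_k}\big)=\int_\R(A-1)\,DB .
\end{equation}
Let $\tilde A(t)=\int A(t-y)F(dy)$ and $\tilde B(t)=\int B(t+y)G(dy)$, so that $A=(1+h)\tilde A$ and $B=(1+h)\tilde B$. We have
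\[
\prod_n(1+h(T_n))-1=\sum_nh(T_n)\prod_{j<n}(1+h(T_j))=\sum_nh(T_n)\prod_{j>n}(1+h(T_j)).
\]
Campbell's formula for a stationary renewal process gives $\E_Fe^{\ii\ep N_k}=1+\mu^{-1}\int h\tilde A$ and $\E_Ge^{\ii\ep N_k}=1+\mu^{-1}\int h\tilde B$. On the other hand, $A\tilde B=\tilde AB$, so
\[
\int(A-1)DB=\int\big[(A-1)(\tilde B-1)-(\tilde A-1)(B-1)\big]=\int\big[h\tilde B-h\tilde A\big].
\]
The first equality uses Fubini's theorem, which applies because $|A(t)-1||B(t+y)-1|\le Cke_k(t)$ for $y\ge0$. This proves \eqref{eq:identity}.

Let $d=(M_{m+1}(G)-M_{m+1}(F))/(m+1)!\ne0$. By Taylor's formula and Lemma \ref{lem:B},
\[
DB=d\,B^{(m+1)}+O(k^{-(m+2)/2}e_k^+).
\]
Put $t_0=k^2-2k\log k$. Then $\int_{-\infty}^{t_0}|A-1|\le Ck^{-1/2}$ and $\int_{t_0}^\infty e_k^+\le Ck\log k$, while $\int_{t_0}^\infty B^{(m+1)}=-B^{(m)}(t_0)=O(k^{-m/2})$. Using Lemma \ref{lem:B} once more, we obtain
\begin{equation}\label{eq:mainterm}
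\int(A-1)DB=d\Big(\frac{-\ii\ep}\mu\Big)^{m+1}\int_{t_0}^\infty g_k^{m+1}AB+O(k^{-m/2}\log k).
\end{equation}
The product $A(t)B(t)$ is the mean of $e^{\Sigma}$, where $\Sigma$ is the sum of $f$ over two independent walks leaving $t$ in opposite directions. By \eqref{eq:linear} and \eqref{eq:f},
\[
\big|A(t)B(t)e^{-\ii\ep(2k+1)/\mu}-1\big|\le\E\big|\Sigma-\ii\ep(2k+1)/\mu\big|\le C(\ep\sqrt k+\ep^2k)\le C\lambda,
\]
with $C$ independent of $\lambda$. Fix $\lambda$ so that this is at most $1/2$, and take $\omega=\ii^{m+1}\mathrm{sign}(d)$. Since $\int_{t_0}^\infty g_k^{m+1}\ge ck$, equations \eqref{eq:identity} and \eqref{eq:mainterm} give \eqref{eq:mean}.

For \eqref{eq:cov} we may assume $l>k$. Put $s=(k^2+l^2)/2$, so that $e_k(s)$ and $e_l(s)$ are at most $e^{-(l-k)/2}$. Let $N_k'$ count the vesicles in $I_k$ of age at most $s$, and let $N_l'$ count those in $I_l$ of age greater than $s$. Define $U_k'$ and $U_l'$ from these counts, each centered at its own mean. Conditioning on the ages and using \eqref{eq:linear}, we get $\Var(N_k-N_k')\le Cke_k(s)$ and $\Var(N_l-N_l')\le Cle_l(s)$. Hence
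\[
\E|U_k-U_k'|+\E|U_l-U_l'|\le Ce^{-(l-k)/4}.
\]
Let $T$ be the first age greater than $s$, and let $B$ now be built from the index $l$ and the gap law under consideration. Given $T$ and the ages and states of all younger vesicles, $\exp(\ii\lambda N_l'/\sqrt l)$ has mean $B(T)$. Therefore $|\Cov(U_k',U_l')|\le2\E|B(T)-B(s)|$. By Lemma \ref{lem:B}, $|B'|\le C(e_l(s)+1/l)$ on $[s,s+l]$. Also $\E(T-s)\le C$, and so $\Prob\{T-s>l\}\le C/l$. Thus $\E|B(T)-B(s)|\le C(e_l(s)+1/l)$, which proves \eqref{eq:cov}.
\end{proof}

\subsection{Hiding one gap in the noise}

Our upper bounds follow Lindeberg's method of replacing the steps of a walk one at a time. We need an intermediate law with a Gaussian summand, which the usual convexity argument for truncated moment problems provides.

\begin{lemma}\label{lem:match}
Let $\nu$ be a probability measure on $\R^d$ with finite moments of order $M$. Suppose that $\int q\,d\nu>0$ for every nonzero polynomial $q\ge0$ of degree at most $M$. For all small $\delta>0$ there is a finitely supported probability measure $\rho$ such that $\nu^*=\rho*N(0,\delta^2I)$ has the same moments as $\nu$ through degree $M$.
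\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex hull of the vectors $(y^\alpha)_{1\le|\alpha|\le M}$, $y\in\R^d$. The moment vector of $\nu$ is interior to $\mathcal C$. Otherwise a separating hyperplane would give a nonzero polynomial $q\ge0$ with $\int q\,d\nu\le0$. Convolution with $N(0,\delta^2I)$ acts on moment vectors by an invertible affine map that tends to the identity as $\delta\to0$. For small $\delta$ the preimage of the moment vector of $\nu$ is thus in $\mathcal C$.
\end{proof}

The next lemma bounds the cost of one replacement. It is a truncated form of the moment-matching estimate for Gaussian mixtures; compare \cite[Theorem 2.5]{CNW}.

\begin{lemma}\label{lem:swap}
Let $V,V'$ be random vectors in $\R^d$ with finite moments of order $M+1$ and the same moments through degree $M$. Let $Z$ be an independent standard Gaussian vector of any finite dimension. Let $b\ge1$, and let $\Lambda$ be a linear map with $\|\Lambda\|\le C_0/b$. Then
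\[
H\big(Z+\Lambda V\mathbf 1_{\{|V|\le b\}},\ Z+\Lambda V'\mathbf 1_{\{|V'|\le b\}}\big)\le Cb^{-(M+1)},
\]
where $C$ depends only on $C_0$, $M$ and the laws of $V,V'$. Either indicator may be dropped if the corresponding vector has a finite moment of order $2M+2$.
\end{lemma}

\begin{proof}
Let $u,u'$ be the truncated vectors divided by $b$. By Markov's inequality their moments through degree $M$ differ by $O(b^{-(M+1)})$. Their absolute moments of order $M+1$ are also $O(b^{-(M+1)})$. Relative to the law of $Z$, the two densities at the point $z$ are $\E L(u)$ and $\E L(u')$, where
\[
L(u)=\exp\big(\langle u,y\rangle-\tfrac12|b\Lambda u|^2\big),\qquad y=b\Lambda^{\mathsf T}z .
\]
On the unit ball $L\ge ce^{-|y|}$, and the derivatives of $L$ through order $M+1$ are at most $Ce^{2|y|}$. Taylor's formula gives $|\E L(u)-\E L(u')|\le Cb^{-(M+1)}e^{2|y|}$. Hence $H^2\le Cb^{-2(M+1)}\E e^{5|b\Lambda^{\mathsf T}Z|}$. The last expectation is bounded, since $b\Lambda^{\mathsf T}Z$ is a Gaussian vector in $\R^d$ with covariance at most $C_0^2I$. Dropping the indicator for $V$ costs at most $(2\Prob\{|V|>b\})^{1/2}$, which proves the last assertion.
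\end{proof}

Suppose that some data are a function of independent inputs, among them $V$ and a standard Gaussian vector $Z$. We say that $V$ is \emph{hidden at scale $b$} if the data depend on $(V,Z)$ only through $Z+\Lambda V$, with $\|\Lambda\|\le C_0/b$. Lemma \ref{lem:swap} then bounds the effect of replacing $V$ by $V'$. The constant $C_0$ will be uniform in each application.

We hide steps by means of a \emph{ramp}. Consider a walk observed in independent Gaussian noise of variance at least $s^2$, and suppose that steps $j+1,\dots,j+p$ have independent $N(0,\delta^2)$ summands. Adding $y$ to step $j$ has the same effect on the observations as the following two changes together:
\begin{itemize}
\item[$\cdot$] add $y/p$ to each of those $p$ Gaussian summands;
\item[$\cdot$] add $y(1-i/p)$ to the noise in observation $j+i$, for $0\le i<p$.
\end{itemize}
It also has the same effect on the exact positions from $j+p$ onward. This defines a map $\Lambda$ with
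\begin{equation}\label{eq:ramp}
\|\Lambda\|^2\le\frac1{\delta^2p}+\frac p{s^2}.
\end{equation}
When $s^2$ is of order $n$, the choice $p\approx\sqrt n$ hides the step at scale $n^{1/4}$. The same balance underlies the $n^{-1/4}$ rate for estimating a volatility from noisy data \cite{GJ,Reiss}.

\subsection{The whole axon}

\begin{theorem}\label{thm:main}
Let $F$ and $G$ be gap laws with finite fourth moments.
\begin{itemize}
\item[{\rm(i)}] If $M_j(F)=M_j(G)$ for $j=1,2,3$, then $\pi_F\sim\pi_G$, and $\tv(\pi_F^{(x,\infty)},\pi_G^{(x,\infty)})\to0$ as $x\to\infty$.
\item[{\rm(ii)}] Otherwise $\pi_F\perp\pi_G$.
\end{itemize}
\end{theorem}

For (i) we use the following case of the Kabanov--Liptser--Shiryaev criterion \cite[Chapter VII, \S6]{Shiryaev}. Let $\mathbf P$ and $\mathbf Q=\bigotimes_k\mathbf Q_k$ be laws of a sequence $(O_k)_{k\ge0}$, with $\mathbf P\ll\mathbf Q$ on each $\sigma(O_0,\dots,O_k)$. Then $\mathbf P\ll\mathbf Q$ provided that
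\begin{equation}\label{eq:KLS}
\sum_kH^2\big(\mathbf P(O_k\in\cdot\mid O_0,\dots,O_{k-1}),\ \mathbf Q_k\big)<\infty\qquad\mathbf P\text{-a.s.}
\end{equation}

\begin{proof}
We begin with (ii). If the means differ, it suffices that $N_k/(2k+1)\to1/\mu$ in probability. Otherwise the laws agree to order exactly $m\in\{1,2\}$. Consider $\sum k^{-1/2}U_k$, summed from a large fixed index to $K$. By \eqref{eq:mean} its two means differ by at least $c\log K$. By \eqref{eq:cov} its variance under either law is at most
\[
C\sum_{k\le K}\frac1k+C\sum_{l\le K}l^{-3/2}\sum_{k\le l}k^{-1/2}\le C\log K .
\]
Chebyshev's inequality gives $\tv(\pi_F,\pi_G)\ge1-C/\log K$ for every large $K$, so the laws are singular.

We turn to (i). If the common variance is zero, then $F=G$. Otherwise Lemma \ref{lem:match} applies with $M=3$, because a nonzero nonnegative polynomial of degree at most three has at most one real zero. Let $F^*$ be the resulting law on $\R$. It has an $N(0,\delta^2)$ summand, finite moments of all orders, and the same first three moments as $F$ and $G$. We will compare both noisy walks \eqref{eq:Y} with one product measure built from $F^*$.

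\emph{Step 1: one block.} The $k$th block consists of the labels $k^8<n\le(k+1)^8$. Its length $L$ satisfies $k^4\le L\le Ck^7$. Let $\zeta_k$, $k\ge1$, be $N(0,k^2)$ variables, independent of each other and of everything else. For a walk $S$ with step law $\nu$, let $\mathcal K_k^\nu(u)$ be the law of
\[
\Big(\big(u+S_i+\sigma\sqrt{k^8+i}\,Z_i\big)_{1\le i\le L},\ \ u+S_L+\zeta_{k+1}\Big).
\]
Put $\eta_k=k^{-2}+k^7\Prob\{X_1>k^2\}$, where $X_1$ has law $F$. Since $\E X_1^4<\infty$, we have $\sum\eta_k<\infty$. We claim that
\begin{equation}\label{eq:block}
H^2\big(\mathcal K_k^F(u),\mathcal K_k^{F^*}(0)\big)\le C\big(\eta_k+u^2k^{-4}\big).
\end{equation}

Index each step by the number $d\in\{0,\dots,L-1\}$ of steps that follow it, and set
\[
b_d^2=\min\big(k^4,\max(d,k^2)\big).
\]
If all the following steps have law $F^*$, then this step is hidden at scale $b_d$. For $d\ge k^2$ this is \eqref{eq:ramp} with $p=b_d^2$ and $s^2=\sigma^2k^8$. For $d<k^2$ we absorb the step directly into the last $d+1$ noise terms and into $\zeta_{k+1}$, which gives $\|\Lambda\|^2\le(d+1)/(\sigma^2k^8)+k^{-2}\le Ck^{-2}$.

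First truncate all the $F$-steps simultaneously, each at its level $b_d$. The squared Hellinger cost is at most
\[
2\sum_d\Prob\{X_1>b_d\}\le2L\,\Prob\{X_1>k^2\}+C\sum_{d\ge0}\max(d,k^2)^{-2}\le C\eta_k .
\]
Next replace the truncated steps by untruncated $F^*$-steps, starting with the last. By Lemma \ref{lem:swap} and the triangle inequality, the Hellinger cost is at most
\[
C\sum_db_d^{-4}\le C(Lk^{-8}+k^{-2})\le C/k .
\]
Finally, a ramp over the first $k^4$ steps turns the initial shift $u$ into a shift of a standard Gaussian vector, of squared length at most $Cu^2k^{-4}$. Since $H^2(Z,Z+w)\le|w|^2/4$, this proves \eqref{eq:block}.

\emph{Step 2: all the blocks.} Put $W_k=T_{k^8}+\zeta_k$, $O_0=W_1$, and
\[
O_k=\big((Y_n-W_k)_{k^8<n\le(k+1)^8},\ W_{k+1}-W_k\big),\qquad k\ge1 .
\]
The sequence $O$ determines all the $W_k$ and all the $Y_n$ with $n\ge2$. Let $\mathbf P_F$ be its law, and let $\mathbf Q=N(0,1)\otimes\bigotimes_{k\ge1}\mathcal K_k^{F^*}(0)$. The finite-dimensional marginals of both laws have positive densities.

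Given $(T_n,Z_n)_{n\le k^8}$ and $\zeta_1,\dots,\zeta_k$, the vector $O_k$ has law $\mathcal K_k^F(-\zeta_k)$. These variables determine $O_0,\dots,O_{k-1}$. By convexity and \eqref{eq:block}, the $k$th term of \eqref{eq:KLS} therefore has mean at most $C(\eta_k+k^{-4}\E\zeta_k^2)\le C\eta_k$. Thus $\mathbf P_F\ll\mathbf Q$. The same argument gives $\mathbf P_G\ll\mathbf Q$ for the same measure $\mathbf Q$.

\emph{Step 3: the tail of $Y$.} Let $\Gamma$ be a tail event of $(Y_n)$, and let $l>k$. The event $\Gamma$ is determined by $W_l$ and $O_l,O_{l+1},\dots$. Under $\mathbf Q$ the increment $W_l-W_k$ is independent of these vectors and of $O_0,\dots,O_{k-1}$, and it has an independent $N(0,l^2)$ summand. Hence $\mathbf Q(\Gamma\mid O_0,\dots,O_{k-1})$ is a function of $W_k$ with Lipschitz constant at most $1/l$. As $l$ is arbitrary, this conditional probability is a.s.\ constant. Letting $k\to\infty$ shows that $\mathbf Q(\Gamma)\in\{0,1\}$.

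By Step 2, $\mathbf P_F$ and $\mathbf P_G$ both agree with $\mathbf Q$ on the tail of $Y$. Apply reverse martingale convergence to the difference of their densities with respect to $\mathbf Q$. It follows that the total variation distance between the two laws of $(Y_n)_{n\ge J}$ tends to zero as $J\to\infty$.

\emph{Step 4: back to the vesicles.} Under either gap law, the probability that $T_n\ge\mu n/2$ for all $n\ge J$ tends to one. Apply the kernels of Lemma \ref{lem:noise}, with $K=2$, independently to the $Y_n$. The errors are summable, so
\begin{equation}\label{eq:tail}
\tv\big(\Prob_F\{(\xi_n)_{n\ge J}\in\cdot\},\ \Prob_G\{(\xi_n)_{n\ge J}\in\cdot\}\big)\longrightarrow0 .
\end{equation}
For fixed $J$, the first $J$ vesicles lie in $(0,x]$ with probability tending to one. This proves the assertion about $(x,\infty)$.

Now let $\Gamma$ be a Borel set of sequences of states with $\Prob_F\{\xi\in\Gamma\}=0$. Let $\tilde\Gamma$ consist of the sequences that differ from a member of $\Gamma$ in finitely many places. It is the countable union, over $J$ and $s\in\mathcal S^J$, of the sets $\{\xi:(s,\xi_J,\xi_{J+1},\dots)\in\Gamma\}$. Given the ages, the states are independent and every initial word $s$ has positive probability. So each of these sets is $\Prob_F$-null. Since $\tilde\Gamma$ is a tail event, \eqref{eq:tail} gives
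\[
\Prob_G\{\xi\in\Gamma\}\le\Prob_G\{\xi\in\tilde\Gamma\}=\Prob_F\{\xi\in\tilde\Gamma\}=0 .
\]
By symmetry the two laws of $\xi$ are equivalent, and so are their images $\pi_F$ and $\pi_G$.
\end{proof}

For finite axons, $\tv(\pi_F^{(0,N]},\pi_G^{(0,N]})$ increases to $\tv(\pi_F,\pi_G)$. In case (ii), one snapshot of a sufficiently long axon therefore identifies the source with any prescribed confidence. In case (i), the sum of the two error probabilities of any test stays bounded away from zero, however long the axon is. Step 4 shows that this remains true if every vesicle is labeled by its rank in age.

Two examples with $\mu=1$ illustrate the theorem. If the gaps are $0$ or $2$ with equal probability, the source has the rate and the coefficient of variation of a Poisson source. Its third moment is $4$ rather than $6$, so its equilibrium is singular to the product Poisson law. If instead the gaps are $2\mp\sqrt2$ with probabilities $(2\pm\sqrt2)/4$, the first three moments are $1,2,6$. This source uses only two waiting times, yet its equilibrium has every almost sure property of the product Poisson law.

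\subsection{Segments far from the cell body}

We next ask how much of the source is visible in a single long segment.

\begin{theorem}\label{thm:segment}
Let $F$ and $G$ have finite moments of all orders and agree to order exactly $m\ge0$. Fix $\beta\in(1/2,1]$. There are $c,C>0$ such that, for all large integers $x$ and all integers $\Delta\in[x^\beta,x]$,
\[
c\min\big(1,\Delta x^{-m/2}\big)\le H^2\big(\pi_F^{(x,x+\Delta]},\pi_G^{(x,x+\Delta]}\big)\le C\min\big(1,\Delta x^{-m/2}\big).
\]
For $m\le1$ the total variation distance tends to one as $x\to\infty$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} The segment contains $K$ of the intervals $I_k$, where $K$ is of order $\Delta/\sqrt x$ and each $k$ is of order $\sqrt x$. If $m=0$, one count $N_k$ separates the laws. Let $m\ge1$, and let $U$ be the sum of the corresponding $U_k$. By Proposition \ref{prop:test}, its means differ by some $D\ge cKx^{-(m-1)/4}$, and its variances are at most $C(K+K^2/\sqrt x)\le CK$. For $m=1$, Chebyshev's inequality shows that $\tv\to1$. In general, with $\bar U=U-\E_FU$, the Cauchy--Schwarz inequality gives
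\[
D\le H\cdot\big((\E_F\bar U^2)^{1/2}+(\E_G\bar U^2)^{1/2}\big)\le H\cdot(C\sqrt K+D).
\]
Hence $H^2\ge c\min(1,D^2/K)\ge c\min(1,\Delta x^{-m/2})$.

\emph{Upper bound.} This is trivial for $m\le1$. Let $m\ge2$, so that both laws have the same positive variance. We must show that $H\le C\sqrt\Delta\,x^{-m/4}$. Put $R=m+1$ and $\ell=\lceil\sqrt x\rceil$, and let group $j\ge1$ consist of the labels $R(j-1)<n\le Rj$.

\emph{Step 1: reduction to the noisy walk.} Let $j_-=\lfloor(x-\Delta/2)/(\mu R)\rfloor$. Choose $j_+\ge(x+2\Delta)/(\mu R)$ so that $j_+-j_-$ is a multiple of $2\ell$ and is at most $C\Delta$. Call the groups $j_-<j\le j_+$ \emph{observed}.

Vesicle $n$ is in the segment exactly when its own passage times satisfy $\tau_x\le T_n<\tau_{x+\Delta}$. For $n\le Rj_-$, the variable $\tau_x-T_n$ has mean at least $cx^\beta$ and centered $L^p$ norm at most $C_p\sqrt x$. For $n>Rj_+$, the variable $T_n-\tau_{x+\Delta}$ has mean at least $cn^\beta$ and centered $L^p$ norm at most $C_p\sqrt n$. Taking $p$ large, we see that the segment contains an unobserved vesicle with probability $O(x^{-m})$. The probability that $T_n<\mu n/2$ for some observed $n$ is also $O(x^{-m})$. By Lemma \ref{lem:noise}, the counts in the segment can thus be generated from the observed $Y_n$ by a kernel common to $F$ and $G$, with total variation error $O(x^{-m})$. It suffices to bound the Hellinger distance between the two laws of the observed $Y_n$.

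\emph{Step 2: inserting Gaussian summands.} A gap law with few atoms may fail the hypothesis of Lemma \ref{lem:match}, and this is the reason for forming groups. For observed $n$ write $\sigma\sqrt n\,Z_n=Z_n'+\sqrt{\sigma^2n-1}\,Z_n''$, where all the $Z_n'$ and $Z_n''$, $n\ge1$, are independent standard normal variables. Define $V_j\in\R^{R+1}$ by
\[
V_{j,0}=T_{Rj}-T_{R(j-1)},\qquad V_{j,i}=T_{R(j-1)+i}-T_{R(j-1)}+Z'_{R(j-1)+i}\quad(1\le i\le R).
\]
With $\Theta_j=T_0+V_{1,0}+\dots+V_{j,0}$, the data are
\begin{equation}\label{eq:data}
Y_n=\Theta_{j-1}+V_{j,i}+\sqrt{\sigma^2n-1}\,Z_n'',\qquad n=R(j-1)+i,\quad j_-<j\le j_+ .
\end{equation}
The $V_j$ are i.i.d., with laws $\nu_F$ and $\nu_G$ that share their moments through degree $m$. The support of each law has the form $E\times\R^R$, where $E$ has at least $R+1=m+2$ points. No nonzero polynomial of degree at most $m+1$ vanishes on such a set. Lemma \ref{lem:match} gives laws $\nu_F^*$ and $\nu_G^*$, with a common $\delta$, that match $\nu_F$ and $\nu_G$ respectively through degree $m+1$. From now on \eqref{eq:data} defines the data for any independent inputs $T_0,V_1,V_2,\dots$.

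Suppose that the groups after $j$ have starred laws. A change in $V_{j,1},\dots,V_{j,R}$ can be absorbed into the noise of group $j$. A change in $V_{j,0}$ can be absorbed by a ramp over $V_{j+1,0},\dots,V_{j+p,0}$. As in \eqref{eq:ramp}, this gives $\|\Lambda\|^2\le C(1/p+q/x)$, where $q$ is the number of observed groups among $j,\dots,j+p$. Take $p=\max(\ell,j_--j)$. Then either $q=0$, or $p=\ell$ and $q\le\ell+1$. So $V_j$ is hidden at scale
\[
b_j=\max(\ell,j_--j)^{1/2}.
\]
The groups after $j_+$ do not affect the data, and we may give them starred laws. Replace $\nu_F$ by $\nu_F^*$ in the order $j=j_+,\dots,1$. By Lemma \ref{lem:swap} the Hellinger cost is at most
\[
C\sum_{j\le j_+}b_j^{-(m+2)}\le C(\Delta/\ell)\,\ell^{-m/2}\le C\sqrt\Delta\,x^{-m/4},
\]
where we used $\Delta\le\ell^2$. Do the same for $G$. It remains to compare the two starred models.

\emph{Step 3: the unobserved groups.} Replacing $\nu_F^*$ by $\nu_G^*$ for $j\le j_-$ costs at most
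\[
C\sum_{j\le j_-}b_j^{-(m+1)}\le C\ell^{-(m-1)/2}\le C\sqrt\Delta\,x^{-m/4}.
\]
Since $\E_FT_0^i=M_{i+1}(F)/((i+1)\mu)$, the two laws of $T_0$ share their moments through order $m-1$. A ramp over the first $j_-$ groups hides $T_0$ at scale $\sqrt{j_-}$. Replacing it therefore costs $O(x^{-m/2})$.

\emph{Step 4: the observed groups.} Here the triangle inequality alone loses too much. Divide the observed groups into runs of $\ell$ groups, pair each odd run with the next run, and add to the data the values of $\Theta$ at the ends of all the pairs. The enlarged data are in one-to-one correspondence with $\Theta_{j_-}$ together with one vector for each pair. This vector lists the observations in the pair and the final value of $\Theta$, all measured from the initial value of $\Theta$. These vectors and $\Theta_{j_-}$ are independent.

For a group in the first run of a pair, the ramp of length $\ell$ stays within the pair and reproduces the final value of $\Theta$. Replacing $\nu_F^*$ by $\nu_G^*$ throughout that run thus moves the law of the pair's vector by at most $C\ell\cdot\ell^{-(m+1)/2}$ in Hellinger distance. By subadditivity, replacing all the odd runs has \emph{squared} cost at most
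\[
C(\Delta/\ell)\,\ell^{-(m-1)}\le C\Delta x^{-m/2}.
\]
Now discard the added values of $\Theta$. Pair each even run with the next run, adjoining one more run at the end, and repeat the argument. This replaces the even runs at the same cost and completes the proof.
\end{proof}

Theorem \ref{thm:segment} shows why the third moment is the borderline case. When $m=2$, the squared distance on $(x,2x]$ is of order one at every large scale $x$, while it tends to zero on segments of length $o(x)$. When $m\ge3$, the two equilibria on the entire distal half of an axon with $N$ sections are at Hellinger distance of order $N^{-(m-2)/4}$. For the source with gaps $2\mp\sqrt2$ the fourth moment is $20$ rather than $24$, so the distance of the distal half from the product Poisson law has exact order $N^{-1/4}$.

\subsection{Long interruptions of the source}

The conclusion of Theorem \ref{thm:main} mentions three moments, while its hypothesis asks for four. The reason is that a single gap much longer than $n^{1/4}$, at label $n$, leaves a visible shortage of vesicles.

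\begin{proposition}\label{prop:heavy}
Suppose that $y^\alpha F((y,\infty))$ tends to a positive finite limit as $y\to\infty$, where $2<\alpha<4$, and let $G$ be exponential with the same mean. Then $\pi_F\perp\pi_G$. If $3<\alpha<4$, there is such an $F$ with the same first three moments as $G$. Thus Theorem \ref{thm:main} fails if only moments of some order $p<4$ are assumed finite.
\end{proposition}

\begin{proof}
Choose $\gamma\in(1/4,1/\alpha)$ and $\beta\in(1/2,2\gamma)$. For a large integer $J$ let $w=\lceil J^\beta\rceil$. Call an integer $x\in[w,3\mu J]$ \emph{depleted} if the segment $(x-w,x+w]$ contains at most $(2w-J^\gamma/2)/\mu$ vesicles. Under $\pi_G$ this count is Poisson with mean $2w/\mu$. So a depleted site exists with probability at most $CJ\exp(-cJ^{2\gamma-\beta})$, which tends to zero. We show that under $\pi_F$ the probability tends to one.

Call $n\in[J,2J)$ \emph{long} if $J^\gamma<X_{n+1}\le2J^\gamma$. The number of long labels is binomial, with mean of order $J^{1-\alpha\gamma}\to\infty$. Let $\Pi$ count the ages. The event
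\[
\Omega_J=\{T_J\ge\mu J/2,\ \ T_{2J}\le3\mu J,\ \ \Pi([0,t])\le J(1+t)\text{ for all }t\ge0\}
\]
has probability tending to one. Put
\begin{align*}
R_n={}&\sup_{0\le s\le2w}\big(\#\{i\le n:T_n-T_i\le s\}-s/\mu\big)\\
&+\sup_{0\le s\le2w}\big(\#\{i>n:T_i-T_{n+1}\le s\}-s/\mu\big).
\end{align*}
This nonnegative variable is independent of $X_{n+1}$. By the functional central limit theorem for renewal processes, $R_n/\sqrt w$ is tight, uniformly in $n$.

Condition on the ages, suppose that $\Omega_J$ holds and $n$ is long, and let $x=\lfloor T_n\rfloor$. The count in $(x-w,x+w]$ is a sum of independent indicators. Its mean $\bar N$ is the average of $\Pi([\tau_{x-w},\tau_{x+w}))$ over an independent sequence $\tau$. Outside an event of probability $O(J^{-8})$, both passage times are within $w/4$ of their means, and then
\[
\Pi([\tau_{x-w},\tau_{x+w}))\le(\tau_{x+w}-\tau_{x-w}-J^\gamma)/\mu+R_n .
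\]
The exceptional event contributes $o(1)$ to $\bar N$, by the definition of $\Omega_J$ and the Cauchy--Schwarz inequality. Thus $\bar N\le(2w-J^\gamma)/\mu+R_n+1$. The conditional variance is at most $\bar N$, and $\sqrt w=o(J^\gamma)$. Chebyshev's inequality gives, uniformly in $n$,
\[
\Prob\{\Omega_J\text{ holds},\ n\text{ is long},\ \lfloor T_n\rfloor\text{ is not depleted}\}=o(J^{-\alpha\gamma}).
\]
By Markov's inequality the number of such labels is $o(J^{1-\alpha\gamma})$ in probability. Hence some long label gives a depleted site with probability tending to one, and $\pi_F\perp\pi_G$.

For the second assertion, the separation argument in Lemma \ref{lem:match} shows that $(M_1(G),M_2(G),M_3(G))$ is interior to the convex hull of $\{(y,y^2,y^3):y\ge0\}$. It is therefore also the moment vector of a mixture of a Pareto law of index $\alpha$, with small positive weight, and a finitely supported law on $[0,\infty)$.
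\end{proof}

\section{Discussion}

We asked whether the product Poisson equilibrium of \cite{PMR} belongs to the transport mechanism or to the source. For renewal sources with finite fourth moments, the mean, variance and third moment of the gaps remain visible in a long axon. Every other feature of the gap law disappears from the far part of the axon in total variation. Poisson calculations for a bounded distant region thus need only the correct release rate, as the classical limit theorems suggest. Calculations that involve a whole distal segment need more, and Theorem \ref{thm:segment} says how many moments must be correct when all moments are finite.

These results are asymptotic. We have not computed the constants, and the evidence that our test collects about the third moment grows only logarithmically with the length of the axon. We therefore do not claim that this moment could be measured in a real axon. Theorem \ref{thm:segment} also leaves out segments whose length is of order $\sqrt x$ or less. Proposition \ref{prop:heavy} shows that the fourth-moment assumption is sharp among powers, but it does not classify the equilibria of heavy-tailed sources.

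Finally, the model has no deposition or degradation, and its rates do not depend on location. The borderline role of the third moment comes from the diffusive spreading of vesicles. If vesicles at distance $x$ spread over $x^\theta$ sections, the heuristic in the Introduction suggests that the $j$th moment stays visible exactly when $(j-1)\theta\le1$. Heavy-tailed pauses, which can make $\theta$ larger than $1/2$, should then erase the third moment. We have not proved this, and it gives a concrete question for the non-exponential rebinding times discussed in \cite{PMR}.

\end{document}
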